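# CYCLICALLY MONOTONE SETS IN $R^n$ AND THEIR EXTENSIONS OF LEGENDRE TYPE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** By a theorem of Rockafellar **(12)**, the convex functions of Legendre type on $R^n$ are those whose subdifferential is one-to-one. His paper closes with the observation that a differentiable strictly convex function on an open convex set need not be the restriction of such a function. Here we determine which ones are. The question is answered in a more general form, where only a piece of the gradient mapping is given, on an arbitrary subset of $R^n$, and the values of the function have to be found as well. Such data force certain further pairs into every subdifferential containing them. We compute a set of forced pairs from the cyclic sums of the data, and show that an extension of Legendre type exists exactly when this set is one-to-one. We also find all the possible domains and ranges of the extension. For compact data the criterion becomes a strengthened form of strict cyclic monotonicity, which cannot be tested on finite subsets. For a differentiable strictly convex function on an open convex set with no segments in its boundary, it says that the gradient has a finite limit at each boundary point where the function is not infinitely steep.

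**2. Statement of results.** A convex function $f:R^n\to(-\infty,+\infty]$ will be called *closed* if it is lower semi-continuous and not identically $+\infty$. We write $f^*$ for its conjugate, and identify $\partial f$ with the set of pairs $(x,y)$ such that $f(x)+f^*(y)=\langle x,y\rangle$. A subset of $R^n\times R^n$ is *one-to-one* if distinct members of it differ in both coordinates.

Let $h$ be differentiable and strictly convex on a non-empty open convex set $U$. We call $h$ *steep* at a boundary point $x$ if

$$\lim_{\lambda\downarrow0}\frac{d}{d\lambda}h(x+\lambda(z-x))=-\infty\qquad\text{for } z\in U. \tag{2.1}$$

The pair $(U,h)$ is of *Legendre type* if $h$ is steep at every boundary point. The *closed extension* of $(U,h)$ is the closed convex function equal to $h$ on $U$ and to $+\infty$ off $\operatorname{cl}U$. According to (**12**, Theorem 2), a closed convex function $f$ has a one-to-one subdifferential if and only if it is the closed extension of a pair $(W,k)$ of Legendre type. Then $\partial f$ is the graph of $\nabla k$, which maps $W=\operatorname{int}\operatorname{dom}f$ homeomorphically onto $V=\operatorname{int}\operatorname{dom}f^*$.

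Now let $T$ be a non-empty subset of $R^n\times R^n$, with members written $p=(x_p,y_p)$. A pair $(W,k)$ of Legendre type is a *Legendre extension* of $T$ if the graph of $\nabla k$ contains $T$. Its *domain* is $W$ and its *range* is $V=\nabla k(W)$. For $p,q\in T$, put

$$\gamma(p,q)=\inf\{\langle x_0-x_1,y_0\rangle+\dots+\langle x_{m-1}-x_m,y_{m-1}\rangle+\langle x_m-x_0,y_m\rangle\}, \tag{2.2}$$

the infimum being over all finite sequences $(x_0,y_0),\dots,(x_m,y_m)$ in $T$ which begin at $p$ and end at $q$. The set $T$ is *cyclically monotone* if $\gamma\geqslant0$. This is the condition for $T$ to lie in some subdifferential **(11)**, so nothing is lost by assuming it. Define

$$F(x,y)=\sup_{p,q\in T}\{\langle x_p,y\rangle+\langle x-x_p,y_q\rangle-\gamma(p,q)\}. \tag{2.3}$$

The *hull* $\hat T$ is the set of pairs $(x,y)$ such that

$$F(x',y')\geqslant\langle x',y\rangle+\langle x,y'\rangle-\langle x,y\rangle \tag{2.4}$$

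for all $x'$ and $y'$. It contains $(x_p,y_q)$ whenever $\gamma(p,q)=0$, and in particular it contains $T$.

THEOREM 1. *A non-empty cyclically monotone set $T\subset R^n\times R^n$ has a Legendre extension if and only if $\hat T$ is one-to-one. When this is so, two open convex sets $W$ and $V$ are the domain and range of some Legendre extension of $T$ if and only if*

$$\hat T\subset W\times V\subset\operatorname{dom}F \tag{2.5}$$

*and, $\sigma_V$ and $\sigma_W$ being their support functions,*

$$\langle u,v\rangle\leqslant0\qquad\textit{whenever }\sigma_V(u)<+\infty\textit{ and }\sigma_W(v)<+\infty. \tag{2.6}$$

We shall see that $\hat T$ lies in every subdifferential containing $T$. Thus, if the intersection of all these subdifferentials is one-to-one, so is one of them. Taking $T$ to be a single point, one also finds that (2.6) alone characterizes the pairs of non-empty open convex sets which can be the domain and range of a function of Legendre type.

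The case $W=V=R^n$ is that of (**12**, Theorem 3). There the hull can be dispensed with.

THEOREM 2. *Let $T\subset R^n\times R^n$ be non-empty, closed and cyclically monotone. Then $T$ has a Legendre extension with domain and range $R^n$ if and only if $F$ is finite everywhere and*

$$\gamma(p,q)>0\qquad\textit{for all distinct }p,q\in T. \tag{2.7}$$

*In that case $\hat T=T$. If $T$ is compact, $F$ is automatically finite, and (2.7) is necessary and sufficient for $T$ to have any Legendre extension.*

For the problem from which we started, the answer can be read off at the boundary.

THEOREM 3. *Let $h$ be differentiable and strictly convex on a non-empty open convex set $U\subset R^n$, and let $S$ be the set of boundary points at which $h$ is not steep. Then $(U,h)$ is the restriction of a pair of Legendre type if and only if*

(i) *$\nabla h$ extends to a continuous one-to-one mapping of $U\cup S$ into $R^n$, and*

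(ii) *the supremum of the affine functions tangent to $h$ is finite on a neighbourhood of $S$.*

*If the boundary of $U$ contains no line segment, these conditions hold if and only if $\nabla h$ has a finite limit at each point of $S$.*

In the example of (**12**, §4), $S$ consists of the origin, and the gradient has no limit there. Two other ways in which extension can fail are shown in §4.

These theorems rest on an insertion theorem which is symmetric under conjugation. For closed convex functions $a\leqslant b$ one has $b(x)+a^*(y)\geqslant\langle x,y\rangle$. Let $\Gamma(a,b)$ be the set of pairs giving equality.

THEOREM 4. *Let $a\leqslant b$ be closed convex functions on $R^n$. There is a closed convex $f$ with $a\leqslant f\leqslant b$ and $\partial f$ one-to-one if and only if $\Gamma(a,b)$ is one-to-one and both $\operatorname{dom}a$ and $\operatorname{dom}b^*$ have interior points. The condition on the domains is automatic when $\Gamma(a,b)$ is one-to-one and non-empty. Every such $f$ satisfies $\Gamma(a,b)\subset\partial f$, and $f$ can be chosen so that*

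$$\operatorname{dom}f=\operatorname{dom}a,\qquad\operatorname{dom}f^*=\operatorname{dom}b^*. \tag{2.8}$$

The closest earlier work is that of Azagra and Mudarra **(2; 3)**, who determined when values and gradients, given together on a subset of $R^n$, come from a finite differentiable convex function on $R^n$. Mudarra **(10)** has obtained such extensions with the best Lipschitz constant. There the values are part of the data, and the gradient of the extension is not required to be one-to-one. Finite convex extensions go back to Schulz and Schwartz **(14)**, and (ii) is a local form of their condition. Extensions with positive definite Hessian are treated by Yan **(15)**. For finitely many points, see **(6)** for differentiable strictly convex interpolation of values and gradients, and **(8)** for continuous interpolation of gradients alone.

Several of our tools are borrowed. The function $F$ is the Fitzpatrick function of infinite order **(4)**, and $\hat T$ is a cyclic analogue of the representable closure of a monotone set **(9)**. Averaging countably many potentials to make inequalities strict is a device of Fathi and Siconolfi **(7)**. The idea of merging a smooth function with a strictly convex one is Asplund's **(1)**; we carry it out with the proximal average **(5)**.

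**3. Proofs.** We begin with Theorem 4, from which the others will be deduced. We use freely the fact that a closed convex function $f$ satisfies $f(x)=\lim_{t\downarrow0}f(x+t(z-x))$ for all $x$, when $z\in\operatorname{dom}f$.

Write $\Gamma=\Gamma(a,b)$. Since $a\leqslant b$ and $b^*\leqslant a^*$,

$$\begin{aligned}(x,y)\in\Gamma&\iff a(x)=b(x)\text{ and }y\in\partial a(x)\\&\iff a^*(y)=b^*(y)\text{ and }x\in\partial b^*(y).\end{aligned} \tag{3.1}$$

If $a\leqslant f\leqslant b$, then $b^*\leqslant f^*\leqslant a^*$. Hence $\Gamma\subset\partial f$, $\operatorname{dom}f\subset\operatorname{dom}a$ and $\operatorname{dom}f^*\subset\operatorname{dom}b^*$, so the conditions are necessary. If $\Gamma$ is one-to-one and contains $(x,y)$, then $\partial a(x)$ and $\partial b^*(y)$ are single points by (3.1). This makes $x$ and $y$ interior to $\operatorname{dom}a$ and $\operatorname{dom}b^*$ (**12**, §3).

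Assume now that the conditions hold. We first construct a function $g$ between $a$ and $b$ which satisfies (2.8) and never has the same subgradient at two points. Since $b^*$ is bounded above on some ball, there are $\bar y$, $r>0$ and $C$ with $b(x)\geqslant\langle x,\bar y\rangle+r|x|-C$. The strictly convex function

$$\rho(x)=\langle x,\bar y\rangle+r(1+|x|^2)^{1/2}-r-C-1$$

is therefore everywhere less than $b$. For $j=1,2,\dots$, put

$$b_j(x)=\min_z\{b(z)+j|x-z|^2\},\qquad\phi_j=(1-1/j)b_j+\rho/j.$$

The $b_j$ are finite and convex, they increase pointwise to $b$, and $b_j(x)=O(j)$ for each $x$. Thus each $\phi_j$ is finite, strictly convex and everywhere less than $b$, and $\phi_j\to b$ pointwise. Let

$$g_j=\max\{a,\;b_1-1,\;\phi_j\},\qquad g=\sum_{j\geqslant1}2^{-j}g_j. \tag{3.2}$$

The $g_j$ have a common affine minorant, and the series converges on $\operatorname{dom}a$. So $g$ is closed and convex, $a\leqslant g\leqslant b$, and $\operatorname{dom}g=\operatorname{dom}a$. From $b_1-1\leqslant g\leqslant b$ we get $b^*\leqslant g^*\leqslant b^*+|\cdot|^2/4+1$, whence $\operatorname{dom}g^*=\operatorname{dom}b^*$.

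Suppose that $y$ is a subgradient of $g$ at two points. It is then a subgradient throughout the open segment $I$ between them. On $I$ the function $g$ is finite and affine, and hence so is every $g_j$. Fix $x\in I$. If $a(x)<b(x)$, then $\phi_j(x)>\max\{a(x),b_1(x)-1\}$ for large $j$. Since $a$ is continuous on $I$, $g_j$ would agree with the strictly convex $\phi_j$ on a subsegment. Therefore $a(x)=b(x)$.

The continuous functions $b_1-1$ and $\phi_j$ are now less than $a$ at $x$. By lower semi-continuity, each $g_j$ equals $a$ on some neighbourhood of $x$. For $z\in\operatorname{dom}a$, the quotients $[g_j(x+t(z-x))-g_j(x)]/t$ consequently decrease to $a'(x;z-x)$ as $t\downarrow0$. Their weighted sum is finite at $t=1$, so monotone convergence gives

$$\langle z-x,y\rangle\leqslant g'(x;z-x)=a'(x;z-x)\leqslant a(z)-a(x).$$

Thus $y\in\partial a(x)$. By (3.1), $(x,y)\in\Gamma$ for every $x\in I$, a contradiction.

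Put $f_0=g$. The same construction applies to $b^*\leqslant a^*$, since $\Gamma(b^*,a^*)$ is $\Gamma$ with its coordinates exchanged. Conjugating the result, we get a function $f_1$ between $a$ and $b$ which satisfies (2.8) and has at most one subgradient at each point. Let $f$ be the proximal average

$$f(x)=\tfrac12\min_u\{f_0(x+u)+f_1(x-u)+|u|^2\}.$$

By **(5)**, $f$ is closed and convex, and

$$f^*(y)=\tfrac12\min_v\{f_0^*(y+v)+f_1^*(y-v)+|v|^2\}.$$

The convexity of $a$ gives $a\leqslant f\leqslant(f_0+f_1)/2\leqslant b$, and likewise $b^*\leqslant f^*\leqslant(f_0^*+f_1^*)/2$. Hence (2.8) holds.

Let $(x,y)\in\partial f$, and let $u$ and $v$ attain the two minima. Fenchel's inequality for $f_0$ and $f_1$ yields

$$2\langle x,y\rangle\geqslant\langle x+u,y+v\rangle+\langle x-u,y-v\rangle+|u|^2+|v|^2=2\langle x,y\rangle+|u+v|^2.$$

So $v=-u$, and both uses of Fenchel's inequality were equalities:

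$$(x+u,y-u)\in\partial f_0,\qquad(x-u,y+u)\in\partial f_1. \tag{3.3}$$

Let $(x',y')\in\partial f$ give rise to $u'$ in the same way. Adding the monotonicity inequalities for $\partial f_0$ and $\partial f_1$, we obtain $\langle x-x',y-y'\rangle\geqslant|u-u'|^2$. If $y=y'$, then $u=u'$, and (3.3) and the choice of $f_0$ give $x=x'$. If $x=x'$, then $u=u'$, and the choice of $f_1$ gives $y=y'$. This proves Theorem 4.

We turn to Theorem 1, where the values of the function must be chosen. Call $c:T\to R$ a *potential* if

$$D_c(p,q)=c(p)-c(q)-\langle x_p-x_q,y_q\rangle\geqslant0\qquad\text{for all }p,q\in T.$$

For fixed $p$, the function

$$e_p(q)=\langle x_q-x_p,y_q\rangle-\gamma(p,q)$$

is the supremum of $\sum_{i<m}\langle x_{i+1}-x_i,y_i\rangle$ over the sequences from $p$ to $q$. Appending a term to these sequences shows, as in **(11)**, that $e_p$ is a potential. It satisfies $e_p(p)=0$ and

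$$D_{e_p}(p,q)=\gamma(p,q). \tag{3.4}$$

To a potential $c$ we attach the closed convex functions

$$\alpha_c(x)=\sup_q\{c(q)+\langle x-x_q,y_q\rangle\},\qquad\beta_c(y)=\sup_p\{\langle x_p,y\rangle-c(p)\}.$$

The potential inequality gives $\alpha_c(x_p)=c(p)$ and $\beta_c(y_q)=\langle x_q,y_q\rangle-c(q)$. It follows that $\alpha_c\leqslant\beta_c^*$, and that

$$\beta_c^*(x_p)=c(p),\qquad\alpha_c^*(y_p)=\langle x_p,y_p\rangle-c(p)\qquad(p\in T). \tag{3.5}$$

By their definitions, $\beta_c^*$ and $\alpha_c^*$ are the greatest closed convex functions with these values. Put $\Gamma_c=\Gamma(\alpha_c,\beta_c^*)$. Then (3.5) shows that

$$(x_p,y_q)\in\Gamma_c\iff D_c(p,q)=0. \tag{3.6}$$

For a function $\Phi$ on $R^n\times R^n$, write

$$\Phi^\sharp(x,y)=\sup_{x',y'}\{\langle x',y\rangle+\langle x,y'\rangle-\Phi(x',y')\}.$$

Let $F_c(x,y)=\alpha_c(x)+\beta_c(y)$. This function is given by (2.3) with $D_c$ in place of $\gamma$. The sum in (2.2) is a sum of values of $D_c$, one of which is $D_c(p,q)$. Hence $D_c\leqslant\gamma$ and $F\leqslant F_c$. In particular $F$ is a closed convex function, and

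$$F^\sharp(x,y)\geqslant F_c^\sharp(x,y)=\beta_c^*(x)+\alpha_c^*(y)\geqslant\langle x,y\rangle. \tag{3.7}$$

The sets $\hat T$ and $\Gamma_c$ are those on which $F^\sharp$ and $F_c^\sharp$, respectively, equal $\langle x,y\rangle$. Therefore

$$T\subset\hat T\subset\Gamma_c\qquad\text{for every potential }c. \tag{3.8}$$

Suppose that $T\subset\partial f$. Then $c(p)=f(x_p)$ is a potential with $\alpha_c\leqslant f$ and $\beta_c\leqslant f^*$. Hence $\hat T\subset\Gamma_c\subset\partial f$, and $F(x,y)\leqslant f(x)+f^*(y)$. If $f$ comes from a Legendre extension with domain $W$ and range $V$, it follows that $\hat T$ is one-to-one and that (2.5) holds. Moreover $\operatorname{dom}f^*\subset\operatorname{cl}V$, so that

$$f(x+tu)\leqslant f(x)+t\sigma_V(u)\qquad(x\in W,\ t>0).$$

When $\sigma_V(u)$ is finite, the ray $x+tu$ thus stays in $\operatorname{cl}W$, and (2.6) follows. All the conditions of Theorem 1 are therefore necessary.

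For sufficiency we seek a single potential with $\Gamma_c=\hat T$. Observe that the supremum of a family of potentials, if finite, is a potential. Its function $\alpha$ is the supremum of theirs, and its function $\beta$ is at most each of theirs. Given $(x',y')\in\operatorname{dom}F$, let

$$d(q)=\sup_p\{\langle x_p,y'\rangle+e_p(q)\}.$$

By (2.3), $\sup_q\{d(q)+\langle x-x_q,y_q\rangle\}=F(x,y')$ for all $x$. Taking $x=x'$ shows that $d$ is finite. Also $d(p)\geqslant\langle x_p,y'\rangle$. So $d$ is a potential with

$$\alpha_d=F(\cdot,y'),\qquad\beta_d(y')\leqslant0. \tag{3.9}$$

Fix $o\in T$. Adding a constant to a potential $c$ does not change $F_c$, so we may always arrange that $c(o)=0$.

(A) *Let $c_1,c_2,\dots$ be potentials vanishing at $o$, and suppose that $F_{c_j}(x_j',y_j')\leqslant F(x_j',y_j')$ for each $j$. Let $\lambda_j>0$ and $\sum\lambda_j=1$. Then $c=\sum\lambda_jc_j$ is a potential, and every $(x,y)\in\Gamma_c$ satisfies (2.4) at all the points $(x_j',y_j')$.*

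Indeed, $\langle x_p-x_o,y_o\rangle\leqslant c_j(p)\leqslant\langle x_p-x_o,y_p\rangle$, so the series converges to a potential. The $\beta_{c_j}^*$ have the common minorant $\langle\cdot-x_o,y_o\rangle$, and the $\alpha_{c_j}^*$ have the common minorant $\langle x_o,\cdot\rangle$. Their weighted sums are therefore closed convex functions, and these take the values (3.5). Hence

$$\sum\lambda_j\beta_{c_j}^*\leqslant\beta_c^*,\qquad\sum\lambda_j\alpha_{c_j}^*\leqslant\alpha_c^*.$$

By (3.7), $\Gamma_c\subset\Gamma_{c_j}$ for each $j$. A point of $\Gamma_{c_j}$ satisfies (2.4) with $F_{c_j}$ in place of $F$, and (A) follows.

Take the $(x_j',y_j')$ dense in the relative interior of $\operatorname{dom}F$, and obtain the $c_j$ from (3.9). For $(x,y)\in\Gamma_c$, inequality (2.4) extends by continuity to that relative interior, and then along segments to all of $\operatorname{dom}F$. Thus $\Gamma_c=\hat T$. If this set is one-to-one, Theorem 4 applied to $\alpha_c\leqslant\beta_c^*$ gives a one-to-one subdifferential containing $T$. This proves the first assertion of Theorem 1.

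Assume next that (2.5) and (2.6) hold, and write $Q=W\times V$. We show that cutting down to $Q$ creates no new forced pairs.

(B) *Let $\Phi$ be $F$ or one of the functions $F_c$. Suppose that $\Phi$ is finite on $Q$, and that the set $E$ where $\Phi^\sharp(x,y)=\langle x,y\rangle$ lies in $Q$. Let $\Psi$ equal $\Phi$ on $\operatorname{cl}Q$ and $+\infty$ elsewhere. Then $\Psi^\sharp(x,y)\geqslant\langle x,y\rangle$, with equality exactly on $E$.*

The function $\Phi$ is a supremum of affine functions whose coefficients $(x_p,y_q)$ lie in $Q$, so $\operatorname{dom}\Phi^\sharp\subset\operatorname{cl}Q$. When the effective domains of two convex functions have a common interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained (**13**, Theorem 16.4). Hence, if $\Psi^\sharp(x,y)$ is finite, we can write $x=\bar x+u$ and $y=\bar y+v$ so that

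$$\Psi^\sharp(x,y)=\Phi^\sharp(\bar x,\bar y)+\sigma_V(u)+\sigma_W(v).$$

Then $\Psi^\sharp(x,y)-\langle x,y\rangle$ equals

$$[\Phi^\sharp(\bar x,\bar y)-\langle\bar x,\bar y\rangle]+[\sigma_V(u)-\langle u,\bar y\rangle]+[\sigma_W(v)-\langle\bar x,v\rangle]+[-\langle u,v\rangle].$$

The first bracket is non-negative by (3.7), the next two because $(\bar x,\bar y)\in\operatorname{cl}Q$, and the last by (2.6). If all vanish, then $(\bar x,\bar y)\in E\subset Q$, and since $Q$ is open the middle brackets force $u=v=0$. Conversely, equality holds on $E$ because $\Psi^\sharp\leqslant\Phi^\sharp$. This proves (B).

(C) *Under (2.5) and (2.6), there is a potential $c$ such that $\Gamma_c=\hat T$, $\alpha_c$ is finite on $W$, and $\beta_c$ is finite on $V$.*

Choose $(x_j',y_j')$ dense in $Q$. A convex function finite at every $x_i'$ is finite on their convex hull, which is $W$. The same applies to the $y_i'$ and $V$. Let $d_j$ be the potential (3.9) belonging to $(x_j',y_j')$, and put

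$$N_j=\max_{i\leqslant j}F(x_i',y_j'),\qquad\bar d=\sup_j\,(d_j-N_j).$$

For each $i$, $\sup_j\{F(x_i',y_j')-N_j\}$ is finite. So $\bar d$ is a potential with $\alpha_{\bar d}$ finite on $W$. Since $\beta_{\bar d}(y_j')\leqslant N_j$, the function $\beta_{\bar d}$ is finite on $V$. Now let

$$c_j=\max\{d_j,\;\bar d-L_j\},\qquad L_j=\alpha_{\bar d}(x_j')-F(x_j',y_j').$$

Then $\alpha_{c_j}$ is finite on $W$ and equals $F(x_j',y_j')$ at $x_j'$, while $\beta_{c_j}$ is finite on $V$ and is at most $0$ at $y_j'$. After constants are added to make them vanish at $o$, the $c_j$ satisfy the hypothesis of (A).

Choose the $\lambda_j$ decreasing so rapidly that $\sum_j\lambda_j(|\alpha_{c_j}(x_i')|+|\beta_{c_j}(y_i')|)$ converges for every $i$. For $c=\sum\lambda_jc_j$ we have $\alpha_c\leqslant\sum\lambda_j\alpha_{c_j}$ and $\beta_c\leqslant\sum\lambda_j\beta_{c_j}$, which gives the required finiteness. By (A), each $(x,y)\in\Gamma_c$ satisfies (2.4) on a dense subset of $Q$, hence on $Q$ and on $\operatorname{cl}Q$. By (B) with $\Phi=F$, it belongs to $\hat T$. Together with (3.8), this proves (C).

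With this $c$, let $a$ equal $\alpha_c$ on $\operatorname{cl}W$ and $+\infty$ elsewhere. Let $b$ be the closed convex function whose conjugate equals $\beta_c$ on $\operatorname{cl}V$ and $+\infty$ elsewhere. Statement (B), with $\Phi=F_c$, says that $b(x)+a^*(y)\geqslant\langle x,y\rangle$, with equality exactly on $\hat T$. In other words, $a\leqslant b$ and $\Gamma(a,b)=\hat T$. If $\hat T$ is one-to-one, Theorem 4 now yields a Legendre extension of $T$, whose domain and range are $W$ and $V$ by (2.8). The proof of Theorem 1 is complete.

The remaining two theorems require a standard description of the subgradients of a supremum.

(D) *Let $\alpha$ be the supremum of a family of affine functions, and let $x$ be interior to $\operatorname{dom}\alpha$. Let $K$ be the set of limits of $\nabla\ell_j$, over sequences $\ell_j$ in the family with $\ell_j(x)\to\alpha(x)$. Then $\partial\alpha(x)$ is the convex hull of $K$.*

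To see this, suppose $\alpha\leqslant C$ on the closed ball of radius $2r$ about $x$. Each member of the family then satisfies $r|\nabla\ell|\leqslant C-\ell(z)$ for $|z-x|\leqslant r$. So $K$ is compact, and clearly $K\subset\partial\alpha(x)$. Given $w$, choose $\ell_j$ for large $j$ with $\ell_j(x+w/j)\geqslant\alpha(x+w/j)-j^{-2}$. The gradients are bounded, $\ell_j(x)\to\alpha(x)$, and $\langle w,\nabla\ell_j\rangle\geqslant\alpha'(x;w)-1/j$. Thus $K$ and $\partial\alpha(x)$ have the same support function.

We now prove Theorem 2. If $\gamma(p,q)=0$, then $\hat T$ contains $(x_p,y_q)$ as well as $p$ and $q$. So (2.7) is necessary for any Legendre extension. Finiteness of $F$ is necessary when $W=V=R^n$, by (2.5). For compact $T$ it is immediate from (2.3) and $\gamma\geqslant0$.

Conversely, assume that $T$ is closed, $F$ is finite, and (2.7) holds. Since $\gamma(p,q)\leqslant\langle x_p-x_q,y_p-y_q\rangle$, the set $T$ is one-to-one. By Theorem 1 it is enough to show that $\hat T=T$. Take $c$ from (C), with $W=V=R^n$. If $D_c(p,q)=0$, then (3.6) and (3.8) give $(x_p,y_q)\in\Gamma_c=\hat T\subset\Gamma_{e_p}$. By (3.6) and (3.4) this means $\gamma(p,q)=0$. Hence

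$$D_c(p,q)>0\qquad\text{for }p\neq q. \tag{3.10}$$

For $p\in T$ we have $y_p\in\partial\alpha_c(x_p)$ and $x_p\in\partial\beta_c(y_p)$, and both functions are finite on $R^n$. A sequence in $T$ with one coordinate bounded therefore has both bounded, and so has a subsequence converging in $T$. Also $c(p)=\alpha_c(x_p)$ is continuous on $T$.

Let $(x,y)\in\Gamma_c$. By (3.1), $y\in\partial\alpha_c(x)$, $x\in\partial\beta_c(y)$, and $\alpha_c(x)+\beta_c(y)=\langle x,y\rangle$. By (D) and the last paragraph, there are finite convex combinations $x=\sum\mu_ix_{p_i}$ and $y=\sum\nu_jy_{q_j}$, with positive weights and $p_i,q_j\in T$, such that

$$\beta_c(y)=\langle x_{p_i},y\rangle-c(p_i),\qquad\alpha_c(x)=c(q_j)+\langle x-x_{q_j},y_{q_j}\rangle.$$

Consequently

$$\sum_{i,j}\mu_i\nu_jD_c(p_i,q_j)=\langle x,y\rangle-\beta_c(y)-\alpha_c(x)=0. \tag{3.11}$$

By (3.10), all the $p_i$ and $q_j$ coincide. Thus $(x,y)\in T$, and Theorem 2 is proved.

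Finally we prove Theorem 3. Let $f$ be the closed extension of $(U,h)$, and let $a$ be the supremum in (ii). Then $a\leqslant f$, with equality on $U$ and hence on $\operatorname{cl}U$. It is shown in (**12**, §3) that $h$ is steep at a boundary point $x$ exactly when $\partial f(x)$ is empty. So $U\cup S$ is the set of points where $f$ has a subgradient.

If $(W,k)$ is of Legendre type and extends $(U,h)$, then $h$ is steep at any boundary point of $U$ which is also a boundary point of $W$. Hence $S\subset W$. Now $\nabla k$ provides the extension in (i), and (ii) holds because $a\leqslant k$ on $W$.

Conversely, assume (i) and (ii), and let $G$ be the extended gradient. Since $\partial f$ is closed, $G(z)\in\partial f(z)$. Put $\ell_z=f(z)+\langle\cdot-z,G(z)\rangle$. For $y\in\partial f(z)$, $u\in U$ and $0<t<1$, monotonicity gives $\langle u-z,\nabla h(z+t(u-z))-y\rangle\geqslant0$. Letting $t\downarrow0$, we see that every affine function supporting $f$ at $z$ is at most $\ell_z$ on $U$.

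It follows that $f$ cannot have the same subgradient at two points. Otherwise the segment between them would lie in $U\cup S$, and $f$ would be affine on it. For distinct $z,z'$ in the open segment, both $\ell_z$ and $\ell_{z'}$ would support $f$ along the whole segment. Then $\ell_z=\ell_{z'}$ on $U$, so $G(z)=G(z')$, contrary to (i).

We claim that $\partial a(x)=\{G(x)\}$ for $x\in S$. By (ii) and (D), it suffices to show that $y=G(x)$ whenever

$$z_j\in U,\qquad\ell_{z_j}(x)\to f(x),\qquad\nabla h(z_j)\to y.$$

This is clear if a subsequence of $z_j$ tends to $x$. If not, there is $\epsilon>0$ with $|z_j-x|\geqslant\epsilon$ for all $j$. Let $w_j$ be the point of $[x,z_j]$ at distance $\epsilon$ from $x$; we may suppose $w_j\to w$. The convex function $f-\ell_{z_j}$ is non-negative and vanishes at $z_j$, so

$$f(w_j)-\ell_{z_j}(w_j)\leqslant f(x)-\ell_{z_j}(x). \tag{3.12}$$

In the limit, the affine minorant $f(x)+\langle\cdot-x,y\rangle$ touches $f$ at both $x$ and $w$, which has just been excluded. This proves the claim. Since $\Gamma(a,f)\subset\partial f$, (3.1) now shows that $\Gamma(a,f)$ is the graph of $G$. Theorem 4 supplies a function between $a$ and $f$ with one-to-one subdifferential, and it agrees with $h$ on $U$.

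Suppose lastly that the boundary of $U$ contains no segment, and that $\nabla h$ has a finite limit $G(x)$ at each $x\in S$. The resulting map $G$ is continuous on $U\cup S$. If it took the same value at two points, $f$ would be affine on the open segment between them. That segment lies in $U$, where $h$ is strictly convex. Hence (i) holds.

If (ii) failed at $x\in S$, there would be $u_j\to x$ and $z_j\in U$ with $\ell_{z_j}(u_j)\geqslant j$. Put $y_j=\nabla h(z_j)$. Since

$$j-|y_j|\,|u_j-x|\leqslant\ell_{z_j}(x)\leqslant f(x),$$

we have $|y_j|\to\infty$ and $\ell_{z_j}(x)/|y_j|\to0$. The gradient is bounded near $x$, so the $z_j$ stay away from $x$. Define $w_j\to w\neq x$ as before, passing to a subsequence for which also $y_j/|y_j|\to v$. Dividing the inequality $\ell_{z_j}\leqslant h$ by $|y_j|$ gives $\langle u-x,v\rangle\leqslant0$ for all $u\in U$. Dividing (3.12) by $|y_j|$, and noting that $f(w_j)$ is bounded below, gives $\langle w-x,v\rangle\geqslant0$. The segment $[x,w]$ thus lies both in $\operatorname{cl}U$ and in a supporting hyperplane, contrary to hypothesis. This completes the proof of Theorem 3.

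**4. Counterexamples.** Condition (2.7) cannot be tested on finite subsets, even for a compact set with a single accumulation point. Identify $R^2$ with the complex plane. For each integer $j$ let

$$\theta_j=2\arctan j,\qquad x_j=e^{i\theta_j},\qquad y_j=e^{i(\theta_j+\theta_{j+1})/2},$$

and let $T$ consist of the pairs $p_j=(x_j,y_j)$ and their limit $(-1,-1)$. The $x_j$ are vertices of an infinite polygon inscribed in the unit circle, and $y_j$ is the outer normal to the side $[x_j,x_{j+1}]$. So $\langle x_p-x_q,y_p\rangle\geqslant0$, with equality only if $p=q$ or $(p,q)=(p_j,p_{j+1})$ for some $j$. Every non-constant cycle therefore contains a positive term. By Theorem 2, each finite subset of $T$ has a Legendre extension with domain and range $R^2$. But the sequence $p_1,\dots,p_N,p_{-N},\dots,p_0$ has cyclic sum $\langle x_N-x_{-N},y_N\rangle$, which tends to $0$. Hence $\gamma(p_1,p_0)=0$, and $T$ has no Legendre extension.

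In Theorem 4 the domain and range can be made maximal together. When only gradients are given, one may have to be traded against the other. In $R^3$, with coordinates $\xi_i$ for $x$ and $\eta_i$ for $y$, let $T$ consist of the pairs

$$p_s=\big((s^2,0,s),\,(0,s^2,s)\big),\qquad s=4,4^2,4^3,\dots.$$

For $\theta=1/3$ or $2/3$, put $c(p_s)=\theta s^2$. Then $D_c(p_s,p_t)=(s-t)(\theta s-(1-\theta)t)>0$ for $s\neq t$. The interiors of $\operatorname{dom}\alpha_c$ and $\operatorname{dom}\beta_c$ are

$$W_\theta=\{\xi_2<1-\theta\},\qquad V_\theta=\{\eta_1<\theta\}.$$

Points of $\Gamma_c$ have $\xi_2=\eta_1=0$, so (D) applies to them. A bound on either coordinate of $p_s$ allows only finitely many $s$, and the calculation (3.11) gives $\Gamma_c=T$. By Theorem 4, $T$ has a Legendre extension with domain $W_\theta$ and range $V_\theta$, for both values of $\theta$. Yet the terms $p=q$ in (2.3) show that $F=+\infty$ wherever $\xi_2+\eta_1>1$. No Legendre extension has both a domain containing $W_{1/3}$ and a range containing $V_{2/3}$.

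The last assertion of Theorem 3 fails for every $U$ whose boundary contains a segment $I$. Let $I$ have midpoint $z$ and length $2l$, and let $v$ be an outer unit normal to $U$ at $z$. The closed balls $B_j$ with centre $z+jv$ and radius $(j^2+l^2)^{1/2}$ all contain $I$, while each point of $U$ lies outside some $B_j$. The squared distance to a ball has positive definite Hessian outside the ball. Hence

$$h(x)=\sum_{j\geqslant1}2^{-j}\operatorname{dist}(x,B_j)^2$$

is strictly convex on $U$. It is continuously differentiable on all of $R^n$, but its gradient vanishes throughout $I$, so (i) fails.

Nor does (i) imply (ii). On the open upper half-plane let

$$h(\xi_1,\xi_2)=\xi_1^2+\xi_2^2+\sum_{j\geqslant1}\big(\max\{0,\;\xi_1-j-2^j\xi_2\}\big)^2.$$

The sum is locally finite on the closed half-plane. The gradient therefore extends continuously there, and it is one-to-one because of the quadratic terms. Thus $S$ is the whole $\xi_1$-axis and (i) holds. The tangent function at $(N+1,0)$ is a limit of tangent functions at interior points, and for $\epsilon>0$ its value at $(0,-\epsilon)$ is at least

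$$2^{N+1}\epsilon-(N+1)^2(N+2).$$

This tends to $+\infty$ with $N$. So (ii) fails at the origin, and $h$ has no extension of Legendre type.
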